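\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\MVN}{\operatorname{MVN}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sd}{\operatorname{sd}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Normal Approximation for Count Time Series\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Nason proved asymptotic normality of least squares and likelihood estimators in the GNARI and softplus NGNAR count models, for a fixed network and a stationary series of growing length $T$. We replace these limit theorems by one finite-sample normal approximation that is explicit in the network, with no assumption on mixing or on the information matrix. For equally weighted first-stage neighbours, and under their condition that the absolute coefficients sum to less than one, the error is $O(T^{-\gamma})$ for each $\gamma<1/4$, uniformly over all undirected graphs of all sizes. The theorem also covers fixed $T$, where no stability condition is needed. We obtain the minimax rate for the NGNAR network coefficients and, for nearly regular graphs, a necessary and sufficient condition for uniformly consistent estimation. Finally, we show that the constant one cannot be increased: for any larger sum, the $t$-statistic can have a Dickey--Fuller limit, although the process is uniformly ergodic on every finite network.
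\end{abstract}

\section{Introduction}

\subsection{Network time series of counts}
We observe vectors of counts $X_t=(X_{1,t},\ldots,X_{N,t})^\top$, $t=1-p,\ldots,T$, on the $N$ nodes of a known network. As in the generalized network autoregressive (GNAR) framework of \citet{gnar}, the network enters through $N\times N$ matrices $W_1,W_2,\ldots$. Row $i$ of $W_r$ holds the weights that node $i$ gives to its $r$th-stage neighbours, which are the nodes at distance $r$ from $i$. We put $W_0=I$.

All that we require of the matrices appearing in the model is that they are non-zero and non-negative, have row sums at most one, and have pairwise disjoint supports. The last property holds because different stages contain different nodes. The network may be directed and weighted.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Absolute values of vectors and matrices, and inequalities between them, are entrywise.

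\subsection{The GNARI and NGNAR models}
Fix an order $(p,[s_1,\ldots,s_p])$ and define the linear predictor
\begin{equation}\label{eq:eta}
\eta_{i,t}=\alpha_0+\sum_{j=1}^p\sum_{r=0}^{s_j}\beta_{j,r}(W_rX_{t-j})_i=\theta^\top z_{i,t}.
\end{equation}
Here $\theta\in\reals^d$ collects $\alpha_0$ and the $\beta_{j,r}$, and $z_{i,t}$ collects the regressors. The autoregressive coefficient usually called $\alpha_j$ is our $\beta_{j,0}$. Let $A_j=\sum_r\beta_{j,r}W_r$, and let $\calF_t$ be the history up to time $t$.

\citet{LN} introduced two models. In both, we take the coordinates of $X_t$ to be independent given $\calF_{t-1}$, as their asymptotic theory does. The \emph{NGNAR model} uses the softplus response of \citet{softplus}:
\begin{equation}\label{eq:ngnar}
X_{i,t}\mid\calF_{t-1}\sim\Poi\{s(\eta_{i,t})\},\qquad s(\eta)=\log(1+e^\eta).
\end{equation}
Its coefficients may have either sign. The \emph{GNARI model} has $\beta_{j,r}\in[0,1]$ and
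\begin{equation}\label{eq:gnari}
X_{i,t}=\sum_{j=1}^p\sum_{l=1}^N(A_j)_{il}\circ X_{l,t-j}+\epsilon_{i,t},\qquad \epsilon_{i,t}\sim\Poi(\alpha_0),
\end{equation}
where $\circ$ is binomial thinning and all thinnings and innovations are independent. The conditional mean is $\mu(\eta_{i,t})$, where $\mu=s$ in \eqref{eq:ngnar} and $\mu$ is the identity in \eqref{eq:gnari}. We denote the conditional variance by $\sigma_{i,t}^2$ and set $\xi_{i,t}=X_{i,t}-\mu(\eta_{i,t})$.

\subsection{Existing asymptotic theory}
\citet{LN} show that both models have stationary solutions if
\begin{equation}\label{eq:rho}
\rho:=\sum_{j,r}|\beta_{j,r}|<1 .
\end{equation}
Their Propositions 1, 3 and 4 give strong consistency and asymptotic normality for least squares in both models, and for maximum likelihood in NGNAR. In these results the network is fixed and $T\to\infty$.

Growing networks were studied by \citet{nvar} for real-valued data, and by \citet{nna,pnar} for counts. The nonlinear theory of \citet{nna} allows general mean functions and contemporaneous dependence. It requires $N$ and $T$ both to diverge and the intensities to be bounded away from zero. It also assumes that the errors are mixing and that the expected Hessian, divided by $NT$, has a positive definite limit.

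More recently, \citet{khabou} proved mean-field approximations for Poisson autoregressions on stochastic block models. \citet{debaly} proved a Berry--Esseen bound of order $T^{-1/2}\log T$ for quasi-likelihood estimators in a single stationary series. Their constants depend on the process, in particular on its smallest information eigenvalue, so the bound does not give uniformity over networks.

\subsection{Dense networks and hubs}
There are two obstacles to such uniformity. First, on a dense network the neighbour averages can be almost constant, and so almost collinear with the intercept. The Hessian divided by $NT$ then has a singular limit. This effect, and the slower rates it causes, are known for linear simultaneous autoregressions \citep{lee,barbour,hayes,wang}. Second, a single node can drive a large part of the network, and the information then remains random however large $N$ is.

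Theorem~\ref{thm:main} below deals with both obstacles through an explicit effective sample size. Section~\ref{sec:networks} evaluates that quantity for several classes of network, including all undirected graphs. Section~\ref{sec:sharp} shows that the resulting estimation rates, and the constant in \eqref{eq:rho}, are sharp. All proofs are in the appendix.

\section{Estimation on an Arbitrary Network}

\subsection{Assumptions and effective sample size}
Fix $K\ge2$. The following is assumed throughout, except in Proposition~\ref{prop:threshold}.

\medskip
\noindent\textbf{Assumption A.} The process starts from fixed counts, each at most $K$, at times $t_0-p+1,\ldots,t_0$, where $t_0\le-p$. The entries of $\theta$ lie in $[-K,K]$, and $\alpha_0\ge1/K$ for GNARI. With $H=T-t_0$,
\[
\text{either}\quad\rho\le1-1/K\qquad\text{or}\quad H\le K .
\]
In the first case we also allow $t_0=-\infty$, meaning the stationary process.

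\medskip
The second case includes explosive parameters. The letters $C$, $c$ and $a$ denote positive constants that may change from line to line. They depend only on $K$, the model order and any fixed exponents such as $q,k,\delta,\gamma$. They never depend on $N$, $T$ or the network.

\begin{definition}
Let $\bar A_j=\sum_r|\beta_{j,r}|W_r$, $\bar A=\sum_j\bar A_j$ and $\Psi=\sum_{m=0}^H\bar A^m$. With $r$ ranging over $0,\ldots,\max_js_j$, define
\[
\nu_r=\|W_r\|_F^2,\qquad \nu=\min_r\nu_r,\qquad
h=\max_r\|W_r\Psi\|^2,\qquad
\Lambda=\max_r\frac{\|W_r\Psi\|_F^2}{\nu_r}.
\]
The \emph{effective sample size} is $n=T\nu/h$.
\end{definition}

The number $\nu_r$ measures the noise that survives averaging over stage $r$, and $h$ measures the influence of hubs. The ratio $\Lambda$ compares the noise that a regressor inherits through the network with its fresh noise. Since $\Psi\ge I$, we have $h\ge1$ and $\Lambda\ge1$. We write $x\lesssim y$ for $x\le C\Lambda^ay$. In every class of Section~\ref{sec:networks}, $\Lambda$ is bounded.

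\subsection{Moments and fluctuations}

\begin{lemma}\label{lem:mom}
For all $i$ and $t_0<t\le T$, we have $\E\exp\{c(X_{i,t}+|\eta_{i,t}|+\|z_{i,t}\|)\}\le C$ and $\E\sigma_{i,t}^2\ge c$.
\end{lemma}

The next lemma uses the martingale method for Lipschitz functions of contracting chains \citep{dgw,dedecker}. We keep a separate Lipschitz constant for each node and time, so that the network enters only through $\Psi$.

\begin{lemma}\label{lem:fluct}
Let $q\ge2$.
\begin{enumerate}
\item For $b\in\reals^N$ and $t_0<t\le T$, $\|b^\top(X_t-\E X_t)\|_q\le C\|\Psi^\top|b|\|$.
\item Let $y_1,\ldots,y_T$ be non-negative vectors, and let $F$ be a function of the path with
\[
|F(x)-F(x')|\le\sum_{t=1}^T\sum_{j,r}y_t^\top W_r|x_{t-j}-x'_{t-j}| .
\]
Then $\|F(X)-\E F(X)\|_q^2\le Ch\sum_t\|y_t\|^2$.
\end{enumerate}
\end{lemma}

\subsection{Least squares and maximum likelihood estimation}
Sums over $i,t$ run over $1\le i\le N$ and $1\le t\le T$ unless stated otherwise. Each of the three estimators maximizes a criterion
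\[
\ell(\vartheta)=\sum_{i,t}m(X_{i,t},\vartheta^\top z_{i,t}),\qquad m'(x,\eta)=g(\eta)\{x-\mu(\eta)\},
\]
where primes denote derivatives in $\eta$:
\begin{center}
\begin{tabular}{l|l|l}
Estimator & $m(x,\eta)$ & $g$\\\hline
NGNAR maximum likelihood & $x\log s(\eta)-s(\eta)$ & $s'/s$\\
NGNAR least squares & $-\{x-s(\eta)\}^2/2$ & $s'$\\
GNARI least squares & $-(x-\eta)^2/2$ & $1$
\end{tabular}
\end{center}
Define
\begin{gather*}
\Gamma=\sum_{i,t}\E(z_{i,t}z_{i,t}^\top),\qquad
U=\sum_{i,t}\E\{g(\eta_{i,t})\mu'(\eta_{i,t})z_{i,t}z_{i,t}^\top\},\\
R=\sum_{i,t}\E\{g(\eta_{i,t})^2\sigma_{i,t}^2z_{i,t}z_{i,t}^\top\},\qquad
\Omega=U^{-1}RU^{-1}.
\end{gather*}
For maximum likelihood, $U=R$ is the Fisher information of the conditional likelihood.

The first and third criteria are concave, and for them $\hat\theta$ is the global maximizer over $\reals^d$. The second need not be concave. For it, $\hat\theta$ is the local maximizer nearest to $\theta$ in the norm $(v^\top\Gamma v)^{1/2}$. The theorem of \citet{tjostheim} on which \citet{LN} rely is local in the same way. We estimate $\Omega$ by $\hat\Omega=\hat U^{-1}\hat R\hat U^{-1}$, where
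\[
\hat U=-\nabla^2\ell(\hat\theta),\qquad
\hat R=\sum_{i,t}m'(X_{i,t},\hat\theta^\top z_{i,t})^2z_{i,t}z_{i,t}^\top .
\]

\subsection{The information matrix}
The eigenvalues of $\Gamma$ can have very different orders, so each direction must be controlled relative to its own size. For $v=(v_0,(v_{j,r}))\in\reals^d$, put
\[
u_{i,t}=v^\top z_{i,t},\qquad V(v)=\sum_{i,t}\omega_{i,t}u_{i,t}^2,
\]
where $\omega_{i,t}$ is either the weight $g(\eta_{i,t})\mu'(\eta_{i,t})$ or the weight $g(\eta_{i,t})^2\sigma_{i,t}^2$. Thus $\E V(v)$ is $v^\top Uv$ or $v^\top Rv$.

\begin{lemma}\label{lem:info}
For every $v\in\reals^d$ and $q\ge2$,
\begin{gather}
T\nu v_0^2+T\sum_{j,r}\nu_rv_{j,r}^2\lesssim v^\top\Gamma v,\label{eq:lower}\\
\sum_{i,t}\|u_{i,t}\|_q^2\lesssim v^\top\Gamma v,\label{eq:hyper}\\
v^\top\Gamma v\lesssim\E V(v)\lesssim v^\top\Gamma v.\label{eq:equiv}
\end{gather}
In particular, $\Gamma$, $U$ and $R$ are positive definite.
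\end{lemma}

\begin{lemma}\label{lem:conc}
If $n\ge1$, then $\|V(v)-\E V(v)\|_k\lesssim n^{\delta-1/2}\,v^\top\Gamma v$ for all $v\in\reals^d$, $k\ge2$ and $\delta>0$.
\end{lemma}

\subsection{Asymptotic properties}
We can now state the main result. Let $\Phi$ be the standard normal distribution function. An estimator or statistic may be given any value on the event where it is undefined.

\begin{theorem}\label{thm:main}
Let $0<\gamma<1/4$. There are constants $C$ and $a$, depending only on $K$, $\gamma$ and the model order, such that the following hold under Assumption A for every network, every $T\ge1$ and each of the three estimators.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:main}
\sup_{w\ne0}\,\sup_{x\in\reals}\left|\Prob\left\{\frac{w^\top(\hat\theta-\theta)}{(w^\top\hat\Omega w)^{1/2}}\le x\right\}-\Phi(x)\right|\le C\Lambda^an^{-\gamma},
\end{equation}
and the same bound holds with $\Omega$ in place of $\hat\Omega$.
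\item For every $x>0$ and every $j,r$,
\begin{equation}\label{eq:rate}
\Prob\{(T\nu_r)^{1/2}|\hat\beta_{j,r}-\beta_{j,r}|>x\}\le C\Lambda^a(x^{-2}+n^{-\gamma}),
\end{equation}
and the same bound holds for $(T\nu)^{1/2}|\hat\alpha_0-\alpha_0|$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider any sequence of networks, lengths and parameters satisfying Assumption A, along which $\Lambda$ is bounded and $n\to\infty$. Then $\hat\theta-\theta\to0$ in probability and, by the Cram\'er--Wold device, $\Omega^{-1/2}(\hat\theta-\theta)\to\MVN(0,I)$ in distribution. The matrices $U$ and $R$ need not converge under any scaling. For a stationary process on a fixed network, $n$, $U$ and $R$ are proportional to $T$, and we recover the three limit laws of \citet{LN}.
\end{remark}

\section{Particular Classes of Network}\label{sec:networks}

\subsection{Undirected graphs}
Take an undirected graph with degrees $d_i\ge1$. With \emph{equal weights}, $W=W_1$ has entry $1/d_i$ at $(i,l)$ whenever $i$ and $l$ are adjacent. This is the weighting used for the New York data in \citet{LN}. Then $\|W\|_F^2=\sum_i1/d_i$. The norm $\|W\|$ can be of order $N^{1/2}$, so submultiplicativity gives no useful bound on $\Psi$. Reversibility does give one.

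\begin{lemma}\label{lem:graph}
For every such graph and every $k\ge1$,
\[
\|W^k\|_F\le\|W\|_F,\qquad \|W^k\|^2\le\|W\|_F\|W\|.
\]
\end{lemma}

\begin{proposition}\label{prop:undirected}
Let $\max_js_j=1$, with equal weights on an undirected graph without isolated nodes. Then $\nu=\sum_i1/d_i$, $\Lambda\le C$ and $n\ge cT\|W\|_F/\|W\|$. Hence the left side of \eqref{eq:main} is at most
\[
C\left(\frac{\|W\|}{T\|W\|_F}\right)^{\gamma}\le CT^{-\gamma}.
\]
\end{proposition}

Under \eqref{eq:rho}, Wald intervals are therefore valid as $T\to\infty$ with no condition on the degrees, the connectivity or the growth of $N$. For fixed $T$ and fixed finite $t_0$, they are valid at every parameter value as soon as $\|W\|_F/\|W\|\to\infty$.

\subsection{Several stages and directed networks}

\begin{proposition}\label{prop:classes}
The following hold for any model order.
\begin{enumerate}
\item If every $W_r$ has column sums at most one, then $\Lambda\le C$ and $n\ge cT\nu$.
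\item If $\nu\ge N/K$, then $\Lambda\le C$ and $n\ge cT$. If also every $W_r$ has column sums at most $K$, then $n\ge cTN^{b}$ for some $b=b(K)>0$.
\end{enumerate}
\end{proposition}

Part 1 includes every vertex-transitive graph with equal weights at each stage, however dense. Part 2 applies, for suitable $K$, if a fixed fraction of the rows of each $W_r$ sum to one and have a bounded number of non-zero entries. Directions, weights and hubs are then arbitrary. If the degrees are bounded as well, normality holds whenever $NT\to\infty$.

\section{Sharpness}\label{sec:sharp}

\subsection{The rate of estimation}

\begin{proposition}\label{prop:lower}
Consider the NGNAR model started at $t_0=-p$ with all initial counts equal to one.
\begin{enumerate}
\item Suppose that the rows of $W_r$ sum to one, and let $\Delta=\{2(p+1)T\nu_r\}^{-1/2}$. There are two parameter values, both satisfying Assumption A, such that any estimator $\tilde\beta_{j,r}$ has $\Prob(|\tilde\beta_{j,r}-\beta_{j,r}|\ge\Delta/2)\ge1/4$ at one of them.
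\item For order $(1,[1])$ on equally weighted star graphs, with $T$ fixed and $N\to\infty$, no estimator of $\beta_{1,1}$ is consistent at all parameters satisfying Assumption A, although $T\nu\to\infty$.
\end{enumerate}
\end{proposition}

By part 1, for unit row sums the rate $(T\nu_r)^{-1/2}$ in \eqref{eq:rate} is minimax along any sequence with $\Lambda$ bounded and $n\to\infty$. In Proposition~\ref{prop:undirected}, this rate is $(T\sum_i1/d_i)^{-1/2}$. Part 2 shows that $h$ cannot be omitted from the definition of $n$.

\begin{remark}
In Proposition~\ref{prop:undirected}, suppose that $\max_id_i/\min_id_i$ is bounded. This ratio bounds the column sums of $W$, and hence $\|W\|^2$. As $\nu\ge1$, we get $n\to\infty$ exactly when $T\nu\to\infty$. So
\[
T\sum_i1/d_i\to\infty
\]
is necessary and sufficient for NGNAR to have an estimator that is consistent uniformly under Assumption A. When it holds, maximum likelihood is asymptotically normal and rate optimal. The same is true of the condition $T\nu\to\infty$ when all the $W_r$ are doubly stochastic.
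\end{remark}

\subsection{The condition on the coefficients}
Condition \eqref{eq:rho} is far from necessary for NGNAR stationarity. If all $\beta_{j,r}\le0$, every intensity is at most $s(\alpha_0)$. The zero state can then be reached in $p$ steps from anywhere with probability bounded below, so the chain is uniformly ergodic on each finite network. Nevertheless, the constant in \eqref{eq:rho} is the right one for inference that is uniform over networks.

\begin{proposition}\label{prop:threshold}
Let $b>1$. Consider NGNAR$(1,[1])$ on the equally weighted complete graph, with $\beta_{1,0}=0$ and $\beta_{1,1}=-b$, so that $\rho=b$. There are an intercept $\alpha_0$, uniformly bounded initial counts at $t_0=-1$, and sizes $N=N_T$, such that the studentized maximum likelihood estimator of $\beta_{1,1}$ converges in distribution, as $T\to\infty$, to
\[
\frac{1-\mathcal B(1)^2}{2\{\int_0^1\mathcal B(u)^2\,du\}^{1/2}},
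\]
where $\mathcal B$ is a standard Brownian motion.
\end{proposition}

The limit is the reflection of the law in \citet{df}. It is positive with probability $\Prob(\chi_1^2<1)\approx0.68$, so it is not standard normal. Thus the conclusion of Proposition~\ref{prop:undirected} fails for every value $\rho>1$.

\section{Discussion}
The limit theorems of \citet{LN} extend to networks of any size without changing the estimators or their sandwich standard errors. For first-stage models on equally weighted undirected graphs, their coefficient condition is all that is needed, and its constant is sharp.

Some questions remain. The exponent $1/4$ comes from a general martingale inequality, and we do not claim that it is optimal here; for one fixed series, \citet{debaly} obtain $1/2$ up to a logarithm. Outside the classes of Section~\ref{sec:networks}, $\Lambda$ can be large, and our bound may then need $T$ to exceed a power of $N$. We have not treated $\rho=1$ with $T\to\infty$, contemporaneous dependence, or node-specific parameters.

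\appendix
\section{Proofs}

We first record some elementary bounds. The identities $s''=s'(1-s')$ and $s'''=s''(1-2s')$, together with $y/(1+y)\le\log(1+y)$, give
\[
|s'''|\le s''\le s'\le\min(1,s),\qquad s''\le e^{-|\eta|}\le2s',\qquad s\le1+|\eta|.
\]
Also $(s')^2-ss''=s''(e^\eta-s)>0$. Hence $\log s$ is concave, and so is the log-likelihood. For all three estimators, $g,g',g'',\mu'$ and $\mu''$ are bounded, and therefore
\begin{equation}\label{eq:mder}
|m'|+|m''|+|m'''|\le C(1+x+|\eta|).
\end{equation}
For NGNAR, the possible weights $\omega$ are $(s')^2/s$, $(s')^2$ and $(s')^2s$, and each has a bounded derivative. For GNARI, they are $1$ and
\[
\sigma_{i,t}^2=\alpha_0+\sum_{j,l}(A_j)_{il}\{1-(A_j)_{il}\}X_{l,t-j}\in[\alpha_0,\eta_{i,t}].
\]
Regarding $\omega_{i,t}$ as a function of the path, we thus have in every case
\begin{equation}\label{eq:omega}
\begin{gathered}
ce^{-3|\eta_{i,t}|}\le\omega_{i,t}\le C(1+|\eta_{i,t}|),\\
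|\omega_{i,t}(x)-\omega_{i,t}(x')|\le C\sum_{j,r}(W_r|x_{t-j}-x'_{t-j}|)_i .
\end{gathered}
\end{equation}

Order the pairs $(i,t)$ by time, and then by node. By conditional independence, the law of $X_{i,t}$ given all earlier variables in this order is its law given $\calF_{t-1}$. All martingales below refer to this order. For martingale differences $\zeta_{i,t}$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{eq:burk}
\Big\|\sum\zeta_{i,t}\Big\|_q^2\le C\sum\|\zeta_{i,t}\|_q^2 .
\end{equation}
We take $t_0$ finite in the first two proofs, and treat $t_0=-\infty$ at the end of the second.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
In both models, for $\lambda>0$,
\begin{gather*}
\E(e^{\lambda X_{i,t}}\mid\calF_{t-1})\le\exp\{(e^\lambda-1)\mu(\eta_{i,t})\},\\
\mu(\eta_{i,t})\le1+K+\sum_j(\bar A_jX_{t-j})_i .
\end{gather*}
The coefficients in the last sum total at most $\rho$. Let $M_t(\lambda)=\max_{i,\,t'\le t}\E e^{\lambda X_{i,t'}}$. By Jensen's inequality,
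\[
\E e^{\lambda X_{i,t}}\le e^{(e^\lambda-1)(1+K)}M_{t-1}\{(e^\lambda-1)\rho\}.
\]
If $H\le K$, we iterate this at most $K$ times, using $\rho\le dK$ and $M_{t_0}(\lambda)\le e^{\lambda K}$, to get $M_T(1)\le C$.

If $\rho\le1-1/K$, put $\rho'=1-1/(2K)$ and choose $\lambda=\lambda(K)>0$ with $(e^\lambda-1)\rho\le\rho'\lambda$. Then $M_t(\lambda)\le\max\{M_{t-1}(\lambda),CM_{t-1}(\lambda)^{\rho'}\}$, so $M_t(\lambda)$ is bounded uniformly in $t$.

Both $\eta_{i,t}$ and the entries of $z_{i,t}$ are affine functions of counts, with absolute coefficients totalling at most $C$. Jensen's inequality now gives the first claim. For the second, $\sigma_{i,t}^2\ge1/K$ in GNARI, and $\E\sigma_{i,t}^2\ge s(\E\eta_{i,t})\ge c$ in NGNAR.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Couple two continuations $X,X'$ of different histories. For NGNAR, evaluate a common unit-rate Poisson process at the two intensities, with an independent process for each node and time. For GNARI, use common Bernoulli sequences and innovations. Since $s$ is 1-Lipschitz, in both cases
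\begin{equation}\label{eq:couple}
\E|X_t-X_t'|\le\sum_j\bar A_j\E|X_{t-j}-X'_{t-j}|
\end{equation}
at all subsequent times. Let $\Psi_0=I$, and let $\Psi_k$ be the sum of all products $\bar A_{j_1}\cdots\bar A_{j_m}$ with $j_1+\cdots+j_m=k$. Then $\sum_{k=0}^H\Psi_k\le\Psi$.

Suppose that $|F(x)-F(x')|\le\sum_tf_t^\top|x_t-x'_t|$, where $f_t\ge0$ and $f_t=0$ for $t>T$. Condition on all variables up to and including $X_{l,t}$, and change $X_{l,t}$ by one. The remaining variables at time $t$ can be kept identical. By \eqref{eq:couple}, the expected discrepancy at time $t+k$ is at most column $l$ of $\Psi_k$. So the conditional expectation of $F$ changes by at most $\pi_{l,t}$, where
\[
\pi_t=\sum_{k=0}^H\Psi_k^\top f_{t+k}.
\]
The increment of the Doob martingale of $F$ at $(l,t)$ is therefore at most $\pi_{l,t}\{X_{l,t}+\mu(\eta_{l,t})\}$ in absolute value. By \eqref{eq:burk} and Lemma~\ref{lem:mom},
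\begin{equation}\label{eq:doob}
\|F-\E F\|_q^2\le C\sum_{t_0<t\le T}\|\pi_t\|^2 .
\end{equation}

In part 1, the non-zero $\pi$'s are among the vectors $\Psi_k^\top|b|$, $0\le k\le H$. These are non-negative, so their squared norms sum to at most $\|\Psi^\top|b|\|^2$.

In part 2, set $y_t=0$ outside $1,\ldots,T$. Then $\pi_t=\sum_{j,r,k}(W_r\Psi_k)^\top y_{t+j+k}$. Put $\bar y_i=(\sum_ty_{i,t}^2)^{1/2}$. Minkowski's inequality in $t$ gives
\[
\Big(\sum_t\pi_{l,t}^2\Big)^{1/2}\le\sum_{j,r}\{(W_r\Psi)^\top\bar y\}_l .
\]
Hence $\sum_t\|\pi_t\|^2\le d^2h\|\bar y\|^2$, and \eqref{eq:doob} gives the claim.

Finally, let $\rho\le1-1/K$. Apply \eqref{eq:couple} to two processes whose means are bounded at the $p$ times up to $t_0$. Their expected distance at any fixed time tends to zero as $t_0\to-\infty$. Because they are integer-valued, the finite-dimensional laws converge in total variation to those of the stationary process. Lemmas~\ref{lem:mom} and~\ref{lem:fluct} pass to this limit by Fatou's lemma and uniform integrability.
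\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $B_j=\sum_rv_{j,r}W_r$, so that $u_t=v_0\mathbf 1+\sum_jB_jX_{t-j}$. Since the supports of the $W_r$ are disjoint,
\[
b_j^2:=\|B_j\|_F^2=\sum_r\nu_rv_{j,r}^2,\qquad
\||B_j|\Psi\|_F\le\sum_r|v_{j,r}|(\Lambda\nu_r)^{1/2}\le C\Lambda^{1/2}b_j .
\]
Applying part 1 of Lemma~\ref{lem:fluct} to each row of $B_j$ gives
\begin{equation}\label{eq:rows}
\sum_i\big\|\{B_j(X_{t-j}-\E X_{t-j})\}_i\big\|_q^2\le C\Lambda b_j^2 .
\end{equation}

For a random vector $Y$, write $\sd(Y)=(\E\|Y-\E Y\|^2)^{1/2}$. Fix $t\ge1$ and $j\le p$, and note that $t-j>t_0$. Conditioning on $\calF_{t-j-1}$ and using conditional independence, we find
\[
\sd\Big(\sum_{k\ge j}B_kX_{t-k}\Big)^2\ge\sum_{i,l}(B_j)_{il}^2\,\E\sigma_{l,t-j}^2\ge cb_j^2 .
\]
The triangle inequality and \eqref{eq:rows} then give
\[
b_j\le C\sd(u_t)+C\Lambda^{1/2}\sum_{k<j}b_k .
\]
By induction on $j$, $b_j\lesssim\sd(u_t)$. Squaring and summing over $t$ yields $T\sum_jb_j^2\lesssim v^\top\Gamma v$.

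For the intercept, $|v_0|\le|\E u_{i,t}|+C\sum_{j,r}|v_{j,r}|$. Square this, sum over $i,t$ and multiply by $\nu/N\le1$. The result is $T\nu v_0^2\le2v^\top\Gamma v+CT\sum_jb_j^2$, which completes \eqref{eq:lower}.

By \eqref{eq:rows},
\[
\sum_{i,t}\|u_{i,t}\|_q^2\le2\sum_{i,t}(\E u_{i,t})^2+C\Lambda T\sum_jb_j^2\lesssim v^\top\Gamma v,
\]
which is \eqref{eq:hyper}. The upper bound in \eqref{eq:equiv} follows, because $\E(\omega_{i,t}u_{i,t}^2)\le\|\omega_{i,t}\|_2\|u_{i,t}\|_4^2$.

For the lower bound, split according to whether $|\eta_{i,t}|\le L$. By \eqref{eq:omega}, Lemma~\ref{lem:mom} and \eqref{eq:hyper},
\begin{align*}
v^\top\Gamma v&\le Ce^{3L}\E V(v)+\sum_{i,t}\|u_{i,t}\|_4^2\,\Prob(|\eta_{i,t}|>L)^{1/2}\\
&\le Ce^{3L}\E V(v)+C\Lambda^ae^{-cL}\,v^\top\Gamma v .
\end{align*}
Take $L$ to be a large constant multiple of $1+\log\Lambda$. The last term is then at most $v^\top\Gamma v/2$, and $e^{3L}\lesssim1$.
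\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We may assume $v^\top\Gamma v=1$. Put $L=n^{\delta/2}$, $q=\max(6k,3k/\delta)$ and $\tau_{i,t}=\|u_{i,t}\|_q$. By Lemmas~\ref{lem:mom} and~\ref{lem:info},
\begin{equation}\label{eq:tau}
\sum_{i,t}\tau_{i,t}^2\lesssim1,\qquad \tau_{i,t}\le C\|v\|\lesssim(T\nu)^{-1/2}.
\end{equation}
We truncate each regressor at its own scale:
\[
V_L=\sum_{i,t}\min(\omega_{i,t},L)\min(u_{i,t}^2,L^2\tau_{i,t}^2).
\]
A summand is altered only if $\omega_{i,t}>L$ or $|u_{i,t}|>L\tau_{i,t}$. This event has probability at most $CL^{-q}$. By H\"older's inequality,
\[
\|V(v)-V_L\|_k\le C\sum_{i,t}\|\omega_{i,t}\|_{3k}\|u_{i,t}\|_{6k}^2L^{-q/(3k)}\lesssim n^{-1/2}.
\]
By \eqref{eq:omega}, the values of summand $(i,t)$ of $V_L$ on two paths $x,x'$ differ by at most
\[
CL^2(\tau_{i,t}^2+\tau_{i,t}\|v\|)\sum_{j,r}(W_r|x_{t-j}-x'_{t-j}|)_i .
\]
So part 2 of Lemma~\ref{lem:fluct} applies with $y_{i,t}=CL^2\|v\|\tau_{i,t}$. With \eqref{eq:tau}, it gives
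\[
\|V_L-\E V_L\|_k\lesssim L^2\{h/(T\nu)\}^{1/2}=n^{\delta-1/2}.
\]
Combining the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following inequality of \citet{haeusler}. If $k>1$ and $\zeta_1,\zeta_2,\ldots$ is a finite sequence of martingale differences whose conditional variances sum to $V$, then
\begin{equation}\label{eq:haeusler}
\sup_x\Big|\Prob\Big(\sum_l\zeta_l\le x\Big)-\Phi(x)\Big|\le C_k\Big(\sum_l\E|\zeta_l|^{2k}+\E|V-1|^k\Big)^{1/(2k+1)},
\end{equation}
where $C_k$ depends only on $k$.

Fix $\delta>0$ with $7\delta<1/4-\gamma$, and then $k\ge2$ with $k(1/2-\delta)/(2k+1)\ge\gamma$. We may assume that $n\ge C_1\Lambda^{a_1}$ for constants $C_1,a_1$ of our choice. Otherwise the theorem is trivial once $C$ and $a$ are large enough.

\emph{Step 1: normalization.} Let $x_{i,t}=\Gamma^{-1/2}z_{i,t}$ and $\varphi(y)=\ell(\theta+\Gamma^{-1/2}y)$. Define
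\begin{gather*}
S=\nabla\varphi(0)=\sum_{i,t}g(\eta_{i,t})\xi_{i,t}x_{i,t},\qquad M(y)=-\nabla^2\varphi(y),\\
Q(y)=\sum_{i,t}m'(X_{i,t},\eta_{i,t}+y^\top x_{i,t})^2x_{i,t}x_{i,t}^\top .
\end{gather*}
Put $\tilde U=\Gamma^{-1/2}U\Gamma^{-1/2}$ and $\tilde R=\Gamma^{-1/2}R\Gamma^{-1/2}$. By \eqref{eq:equiv}, the eigenvalues of both lie in $[1/\kappa,\kappa]$ for some $\kappa\lesssim1$.

Each coordinate of $x_{i,t}$ has the form $v^\top z_{i,t}$ with $v^\top\Gamma v=1$, so \eqref{eq:tau} applies to it for every $q\ge2$. Let $Y_{i,t}$ be any variables whose moments of each order are bounded by constants. Since $T\nu\ge n$, H\"older's inequality gives, for fixed $q\ge2$,
\begin{equation}\label{eq:lyap}
\sum_{i,t}\E(|Y_{i,t}|\,\|x_{i,t}\|^q)\lesssim n^{1-q/2}.
\end{equation}
Similarly, \eqref{eq:burk} and \eqref{eq:hyper} give $\E\|S\|^q\lesssim1$ for every $q\ge2$.

\emph{Step 2: the random matrices.} Suppressing indices,
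\begin{align*}
M(0)&=\sum g\mu'xx^\top-\sum g'\xi\,xx^\top,\\
Q(0)&=\sum g^2\sigma^2xx^\top+\sum g^2(\xi^2-\sigma^2)xx^\top .
\end{align*}
In each line, the first sum is controlled by Lemma~\ref{lem:conc} and polarization. The second is a martingale whose mean square is $\lesssim1/n$, by \eqref{eq:lyap} with $q=4$. Thus
\[
\E\|M(0)-\tilde U\|+\E\|Q(0)-\tilde R\|\lesssim n^{\delta-1/2}.
\]
For $\|y\|\le n^{2\delta}$, the mean value theorem and \eqref{eq:mder} give
\[
\|M(y)-M(0)\|+\|Q(y)-Q(0)\|\le n^{6\delta}D,
\]
where
\[
D=C\sum_{i,t}(1+X_{i,t}+|\eta_{i,t}|+\|x_{i,t}\|)^2\|x_{i,t}\|^3 .
\]
By \eqref{eq:lyap} with $q=3$ and $q=5$, $\E D\lesssim n^{-1/2}$. Let $\mathcal E$ be the event that
\[
\|S\|\le n^\delta\quad\text{and}\quad\|M(0)-\tilde U\|+\|Q(0)-\tilde R\|+D\le n^{-1/4}.
\]
Markov's inequality gives $\Prob(\mathcal E^c)\lesssim n^{\delta-1/4}\le n^{-\gamma}$. On $\mathcal E$,
\begin{equation}\label{eq:unif}
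\sup_{\|y\|\le n^{2\delta}}\{\|M(y)-\tilde U\|+\|Q(y)-\tilde R\|\}\le\varepsilon:=n^{6\delta-1/4}.
\end{equation}

\emph{Step 3: locating the estimator.} This step is the usual concavity argument for generalized linear models; compare \citet{fk}. We may assume that $\varepsilon\le1/(2\kappa)$ and $n^\delta>4\kappa$. On $\mathcal E$, all eigenvalues of $M(y)$ are then at least $1/(2\kappa)$ throughout the ball $\|y\|\le n^{2\delta}$. On the boundary of this ball,
\[
\varphi(y)-\varphi(0)\le n^{3\delta}-n^{4\delta}/(4\kappa)<0 .
\]
So $\varphi$ has exactly one critical point $\hat y$ in the ball, and it is a strict local maximizer. It is the local maximizer nearest to zero, and it is the unique global maximizer if $\varphi$ is concave. Hence $\hat\theta=\theta+\Gamma^{-1/2}\hat y$ for all three estimators. From $S=\int_0^1M(u\hat y)\,du\;\hat y$ and \eqref{eq:unif}, we obtain
\begin{equation}\label{eq:expand}
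\|\hat y\|\le2\kappa\|S\|,\qquad\|\hat y-\tilde U^{-1}S\|\le\kappa\varepsilon\|\hat y\|\lesssim n^{7\delta-1/4}.
\end{equation}

Apply \eqref{eq:lower} with $v=\hat\theta-\theta$, for which $v^\top\Gamma v=\|\hat y\|^2$. On $\mathcal E$, both $T\nu_r(\hat\beta_{j,r}-\beta_{j,r})^2$ and $T\nu(\hat\alpha_0-\alpha_0)^2$ are $\lesssim\|S\|^2$. Part 2 follows from Markov's inequality.

\emph{Step 4: normal approximation.} Scale $w$ so that $w^\top\Omega w=1$, and put $e=\tilde U^{-1}\Gamma^{-1/2}w$. Then $e^\top\tilde Re=1$, so $\|e\|\lesssim1$ and $\|\Gamma^{-1/2}w\|\lesssim1$. On $\mathcal E$,
\[
\hat\Omega=\Gamma^{-1/2}M(\hat y)^{-1}Q(\hat y)M(\hat y)^{-1}\Gamma^{-1/2},
\]
and \eqref{eq:unif} gives $|w^\top\hat\Omega w-1|\lesssim\varepsilon$. We may assume that this difference is at most $1/2$. By \eqref{eq:expand}, both statistics in part 1 then differ from $e^\top S$ by $\lesssim n^{7\delta-1/4}\le n^{-\gamma}$ on $\mathcal E$.

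The martingale $e^\top S$ has differences $\zeta_{i,t}=g(\eta_{i,t})\xi_{i,t}e^\top x_{i,t}$. Their conditional variances sum to $V=V(\Gamma^{-1/2}e)$, with weight $g^2\sigma^2$, and $\E V=1$. By Lemma~\ref{lem:conc} and \eqref{eq:lyap},
\[
\E|V-1|^k\lesssim n^{k(\delta-1/2)},\qquad\sum_{i,t}\E|\zeta_{i,t}|^{2k}\lesssim n^{1-k}\le n^{-k/2}.
\]
By \eqref{eq:haeusler} and the choice of $k$, the distribution function of $e^\top S$ differs from $\Phi$ by $\lesssim n^{-\gamma}$, uniformly in $w$. Since $\Phi$ is Lipschitz and $\Prob(\mathcal E^c)\lesssim n^{-\gamma}$, part 1 follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Let $D=\diag(d_i)$. The matrix $P=D^{1/2}WD^{-1/2}$ is symmetric and is similar to a stochastic matrix, so $\|P\|\le1$. Let $Y$ be any matrix with $N$ rows and $\|Y\|\le1$, and let $y_l$ be the squared norm of row $l$ of $WY$. Row $l$ of $W$ has squared norm $1/d_l$, so $y_l\le1/d_l$. The rows of $W^{k-1}$ are probability vectors. By Jensen's inequality,
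\begin{align*}
\|W^kY\|_F^2&\le\mathbf 1^\top W^{k-1}y=(D^{-1/2}\mathbf 1)^\top P^{k-1}D^{1/2}y\\
&\le\|W\|_F\Big(\sum_ld_ly_l^2\Big)^{1/2}\le\|W\|_F\Big(\sum_ly_l\Big)^{1/2}=\|W\|_F\|WY\|_F .
\end{align*}
Take $Y=I$ for the first claim. For the second, take the supremum over unit vectors $Y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:undirected}]
Under either case of Assumption A, $\sum_{m=0}^H\rho^m\le C$. For any network, $W_r\Psi$ therefore has bounded row sums, and so
\begin{equation}\label{eq:crude}
\|W_r\Psi\|^2\le\|W_r\Psi\|_F^2\le CN .
\end{equation}
In the present setting, $\nu=\nu_1\le\nu_0=N$, and $\Psi=\sum_k\lambda_kW^k$ with $\lambda_k\ge0$ and $\sum_k\lambda_k\le C$. Lemma~\ref{lem:graph} gives $\|W\Psi\|_F^2\le C\nu_1$, and \eqref{eq:crude} gives $\|\Psi\|_F^2\le C\nu_0$. Thus $\Lambda\le C$.

Since $1\le\|W\|\le\|W\|_F$, the second bound of Lemma~\ref{lem:graph} also holds for $k=0$. Hence $h\le C\|W\|_F\|W\|$, which gives the bound on $n$.
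\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
The squared operator norm of a non-negative matrix is at most its largest row sum times its largest column sum. In part 1, this gives $\|W_r\|\le1$. Hence $\|\Psi\|\le C$, and both $h$ and $\Lambda$ are at most $\|\Psi\|^2$.

The first assertion of part 2 follows from \eqref{eq:crude}. For the second, if $0<b<1$, the column sums of $W_r\bar A^m$ are at most
\[
\rho^m\min(K^{m+1},N)\le\rho^mK^{b(m+1)}N^{1-b}.
\]
Choose $b$ with $(1-1/K)K^b<1$. Summing over $m\le H$ gives $h\le CN^{1-b}$ in either case of Assumption A.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\eta^0=\log(e-1)$, so that $s(\eta^0)=1$. Let $\Prob_0$ be the law with $\alpha_0=\eta^0$ and all other coefficients zero. Under it, the observations are independent $\Poi(1)$ variables. Let $\Prob_1$ be the law with $\alpha_0=\eta^0-\Delta$, $\beta_{j,r}=\Delta$ and all other coefficients zero. Its linear predictor is $\eta^0+\Delta\{W_r(X_{t-j}-\mathbf 1)\}_i$. Unit row sums imply $\nu_r\ge1$, so $\Delta\le1/2$ and both laws satisfy Assumption A.

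The Kullback--Leibler divergence $\mathrm{KL}[\Poi(1),\Poi\{s(\eta)\}]$ equals $s(\eta)-1-\log s(\eta)$. This function and its derivative vanish at $\eta^0$, and its second derivative is at most $s''+(s'/s)^2\le2$. By the chain rule,
\[
\mathrm{KL}(\Prob_0,\Prob_1)\le\Delta^2\sum_{t=1-p}^T\E_0\|W_r(X_{t-j}-\mathbf 1)\|^2\le\Delta^2(T+p)\nu_r\le1/2 .
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. The events $|\tilde\beta_{j,r}|<\Delta/2$ and $|\tilde\beta_{j,r}-\Delta|<\Delta/2$ are disjoint. So the two error probabilities sum to at least $1/2$, which proves part 1.

For part 2, note that $\nu\ge N-1$. Use the same two laws, now with $j=r=1$ and $\Delta=1/2$. Under $\Prob_0$, the centre has count one at all times $0,\ldots,T$ with probability $e^{-T-1}$. On this event, every leaf has intensity one under both laws, and so the likelihood ratio consists of the centre's $T+1$ factors. Each factor tends to one in probability, because the average of the leaves does. Hence
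\[
\liminf_{N\to\infty}\int\min(d\Prob_0,d\Prob_1)\ge e^{-T-1},
\]
and no estimator is consistent under both laws.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Choose $\eta_*$ with $s'(\eta_*)=1/b$. Put $\mu_*=s(\eta_*)$, $g_*=s'(\eta_*)/\mu_*$ and $\alpha_0=\eta_*+b\mu_*$. Take initial counts in $\{\lfloor\mu_*\rfloor,\lceil\mu_*\rceil\}$ whose average is within $1/N$ of $\mu_*$. We first fix $T\ge2$ and let $N\to\infty$.

\emph{The network average.} Let $\bar X_t$ be the average of the $X_{i,t}$, and define
\begin{gather*}
Y_t=N^{1/2}(\bar X_t-\mu_*),\qquad e_t=N^{-1/2}\sum_i\xi_{i,t},\\
Y_{i,t}=N^{1/2}\{(WX_t)_i-\mu_*\}=Y_t+\frac{N^{1/2}}{N-1}(\bar X_t-X_{i,t}).
\end{gather*}
All intensities are at most $s(\alpha_0)$. Thus $\max_iX_{i,t}=O_p(\log N)$ and $\max_i|Y_{i,t}-Y_t|=o_p(1)$. Moreover, $\eta_{i,t}=\eta_*-bN^{-1/2}Y_{i,t-1}$. If $Y_{t-1}$ is tight, Taylor's theorem gives
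\[
s(\eta_{i,t})=\mu_*-N^{-1/2}Y_{t-1}+o_p(N^{-1/2})
\]
uniformly in $i$, and hence $Y_t=-Y_{t-1}+e_t+o_p(1)$.

Given the past, $\sum_iX_{i,t}$ is Poisson with mean $N\{\mu_*+o_p(1)\}$. So the conditional law of $e_t$ tends in probability to the normal law with mean zero and variance $\mu_*$. By induction from $Y_{-1}\to0$, the vector $(Y_t,e_t)_{0\le t\le T}$ converges in distribution to the solution of
\begin{equation}\label{eq:ar}
Y_t=-Y_{t-1}+e_t,\qquad Y_{-1}=0,
\end{equation}
with independent centred normal $e_t$ of variance $\mu_*$.

\emph{The estimator.} Reparametrize the linear predictor as $\eta_{i,t}+y^\top x_{i,t}$, where now
\[
x_{i,t}=N^{-1/2}(1,\;Y_{i,t-1},\;X_{i,t-1}-\mu_*)^\top .
\]
This is an affine bijection of the parameter space, and $y_2$ is the change in $\beta_{1,1}$. Define $S$, $M$, $Q$ and $D$ from these $x_{i,t}$ as in the proof of Theorem~\ref{thm:main}. Then $D=O_p(N^{-1/2}\log^5N)$. So $M(y)-M(0)$ and $Q(y)-Q(0)$ are $o_p(1)$, uniformly on bounded sets.

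In the decompositions of Step 2, the martingale terms have conditional variances summing to $o_p(1)$, and are therefore $o_p(1)$. The weights in the other terms tend uniformly to $g_*^2\mu_*$. Also, the empirical mean and variance of $X_{1,t},\ldots,X_{N,t}$ both tend to $\mu_*$ for $t\ge0$. Hence $M(0)$ and $Q(0)$ both equal
\[
g_*^2\mu_*\begin{pmatrix}T&\sum Y_{t-1}&0\\ \sum Y_{t-1}&\sum Y_{t-1}^2&0\\0&0&T\mu_*\end{pmatrix}+o_p(1),
\]
with sums over $1\le t\le T$. The limit of this matrix is almost surely invertible. Computing conditional variances in the same way gives $S_3=O_p(1)$ and
\[
(S_1,S_2)=g_*\sum_te_t(1,Y_{t-1})+o_p(1).
\]
The concavity argument of Step 3, applied on a large fixed ball, gives $\hat y=M(0)^{-1}S+o_p(1)$. The studentized estimator of $\beta_{1,1}$ therefore converges in distribution to
\[
\mathcal T_T=\frac{\sum_t(Y_{t-1}-\bar Y)e_t}{\{\mu_*\sum_t(Y_{t-1}-\bar Y)^2\}^{1/2}},\qquad\bar Y=T^{-1}\sum_tY_{t-1},
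\]
where $Y$ now solves \eqref{eq:ar}.

\emph{The limit in $T$.} Summing \eqref{eq:ar} gives $2T\bar Y=\sum_te_t-Y_T+Y_0=O_p(T^{1/2})$, so the centring by $\bar Y$ is negligible. The sequence $(-1)^tY_t$ is a Gaussian random walk with step variance $\mu_*$. Squaring \eqref{eq:ar} and summing gives
\[
2\sum_tY_{t-1}e_t=\sum_te_t^2-Y_T^2+Y_0^2 .
\]
By Donsker's theorem and the law of large numbers, $\mathcal T_T$ converges to the stated limit. Finally, choose $N_T$ so large that the law of the statistic is within $1/T$ of the law of $\mathcal T_T$ in the L\'evy metric.
\end{proof}

\end{document}
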